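\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\ran}{\rangle}
\newcommand{\lan}{\langle}
\newcommand{\esp}{\mathbb{E}}
\newcommand{\hil}{\mathcal{H}}
\newcommand{\en}{\mathcal{E}}
\newcommand{\id}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mse}{MSE}
\DeclareMathOperator{\var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Estimating the spectrum with LOCC in large and infinite dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In fixed finite dimension, local operations and classical communication (LOCC) on $N$ copies of a state are known to attain the quantum Cram\'er-Rao bound for its eigenvalues. Here it is determined exactly how large the system can be for this to remain true. For a system with energy levels $E_1\le E_2\le\cdots$, the bound can be attained by LOCC at all states of finite energy if and only if $\liminf_j E_j/\sqrt j>0$. Thus LOCC suffice for one or two bosonic modes, but not for three. For $\nu\ge3$ modes with bounded energy, the minimax mean square error of LOCC for an isolated eigenvalue is of exact order $N^{-4/(\nu+2)}$. If the dimension $d$ is finite but grows with $N$, the bound for an isolated eigenvalue can be attained uniformly if and only if $d/N\to0$.
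\end{abstract}

\section{Introduction}

Measuring $N$ copies of a mixed state one at a time is in general less informative than measuring them collectively. The spectrum is a notable exception. The standard collective measurement for it is that of \cite{KW}, which is asymptotically minimax in fixed dimension, see \cite{Lahiry}. It was shown by \cite{Ballester} that a two-step strategy using only local operations and classical communication (LOCC) does equally well to first order: its mean square error matrix (MSE) attains the quantum Cram\'er-Rao bound (QCRB). In that theorem the dimension $d$ is finite, and both $d$ and the state are fixed while $N\to\infty$. Qubits were also treated by \cite{Bagan}.

Later work has concentrated on the dependence on $d$, up to constant factors. Single-copy estimators of the whole spectrum were given by \cite{PTTW} and \cite{BST}. The latter use $O(d^3\min\{(\varepsilon\log d)^{-4},(\varepsilon\log d)^{-2}\})$ copies for total variation error $\varepsilon$. Moments and spectra of fixed rank were studied at constant accuracy by \cite{Liu}, and the purity by \cite{LeeWadhwa} and \cite{LiEtAl}. For tomography in infinite dimension under an energy constraint see the survey by \cite{Mele}. These results do not decide whether LOCC still attain the QCRB, with its exact constant, when the system is large.

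That question is answered in this paper by three results, each with a matching converse.
\begin{itemize}
\item For a system with energy levels $E_j$, the theorem of \cite{Ballester} extends to all states of finite energy if and only if $\liminf E_j/\sqrt j>0$. When the condition fails, no LOCC strategy has an error of order $1/N$ at all such states, even if the rank is known to be two.
\item For an isolated eigenvalue, LOCC attain the QCRB uniformly in dimension $d=d(N)$ if and only if $d=o(N)$, and uniformly under an energy bound if and only if $E_j/\sqrt j\to\infty$. The estimator of \cite{Ballester} cannot go beyond $d=o(\sqrt N)$.
\item If $E_j$ is of order $j^\alpha$ with $0<\alpha\le1/2$, the minimax MSE of LOCC for an isolated eigenvalue under an energy bound is of exact order $N^{-4\alpha/(2\alpha+1)}$.
\end{itemize}
The converses hold for all measurements with positive partial transposes, so they allow any number of rounds and repeated visits to the same copy.

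Several ideas are taken from elsewhere. The two-step design is that of \cite{GillMassar} and \cite{Ballester}. Higher order bias correction for functionals of large matrices has been developed by \cite{Koltchinskii}, and its form based on a Taylor expansion and U-statistics appears in \cite{ChangK}. The variance of such statistics is expressed through derivatives by means of the decomposition of \cite{Hoeffding}, as in \cite{BST}. Partial transposition has been used for lower bounds in testing by \cite{Harrow} and \cite{AkreshBeckey}. The closest relative of the lower bound below is that of \cite{LiEtAl}, who bound the Fisher information of adaptive purity measurements after averaging over a Haar random vector. Here the average is over small Brownian motions of the eigenvectors, which respects rank and energy constraints and retains the Cram\'er-Rao constant. The change of rate at $\alpha=1/2$ is analogous to the one found for quadratic functionals of a density by \cite{BickelRitov}, and of a pure state by \cite{BGN}. In the present problem it is caused by the restriction to LOCC.

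Section \ref{sec:prelis} fixes the notation. Section \ref{sec:strategy} describes the strategy and the limit (\ref{eq:goal}) to be proven, and section \ref{sec:mse} computes the conditional MSE. The thresholds are explained informally in section \ref{sec:heuristic} and established in section \ref{sec:rigorous} (theorems \ref{thm:main} and \ref{thm:uniform}). Section \ref{sec:modes} applies them to bosonic modes. The lemmas are proven in the appendices.

\section{Preliminaries}\label{sec:prelis}

Let $\hil$ be a Hilbert space with a known orthonormal basis $|e_1\ran,|e_2\ran,\ldots$, and let $P_D$ project onto the first $D$ basis vectors. A state of dimension $d$ is one supported on $P_d\hil$. Given numbers $0\le E_1\le E_2\le\cdots$, the energy and the tail of a state $\rho$ are
\[
\en(\rho)=\sum_jE_j\lan e_j|\rho|e_j\ran,\qquad \tau(D)=\tr[\rho(\id-P_D)].
\]
They satisfy $E_D\,\tau(D)\le\en(\rho)$. The operator norm is written $\|\cdot\|$ and the Hilbert-Schmidt norm $\|\cdot\|_2$.

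The parameters of interest are the eigenvalues $p_1\ge p_2\ge\cdots$ of $\rho$. Its eigenvectors are unknown and need not be related to the $|e_j\ran$. The eigenvalue $p_k$ is called \emph{$\Delta$-isolated} if every element of $\{0,p_1,p_2,\ldots\}$ different from $p_k$ is at distance at least $\Delta$ from it. Degeneracy is allowed, so each $p_k$ of each state is $\Delta$-isolated for some $\Delta\in(0,1]$.

For a measurement on $\rho^{\otimes N}$ and an estimator $\hat p$, put
\[
\mse_{kl}=\esp[(\hat p_k-p_k)(\hat p_l-p_l)].
\]
For simple positive eigenvalues the inverse of the quantum Fisher information is $H^{-1}_{kl}=p_k\delta_{kl}-p_kp_l$. By the QCRB, no measurement improves on $H^{-1}/N$ in the local asymptotic minimax sense, even if the eigenvectors are known, see \cite{Helstrom} and \cite{GillLevit}. To include degenerate eigenvalues, let $d_k$ be the multiplicity of $p_k$ and define
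\begin{equation}\label{eq:V}
V_{kl}=\frac{p_k}{d_k}\,1[p_k=p_l]-p_kp_l,
\end{equation}
with $V_{kl}=0$ if $p_k=0$. Then $V=H^{-1}$ for simple eigenvalues. In general $V\le H^{-1}$, and $V$ is the QCRB of the model in which the multiplicities are held fixed.

A measurement on $\hil^{\otimes N}$ is called \emph{PPT} if, for every $n$, the compressions of its elements to $(P_n\hil)^{\otimes N}$ remain positive under transposition of any subset of the copies. Every separable measurement is PPT, and hence so is every LOCC measurement.

\section{Estimation strategy}\label{sec:strategy}

The strategy is first described for a given cutoff $D\ge1$. Put
\begin{equation}\label{eq:params}
\epsilon=D/N,\quad m=\lceil\epsilon^{1/3}N\rceil,\quad N_f=N-2m,\quad \delta=\epsilon^{1/4},\quad K=\lceil\log_2N\rceil .
\end{equation}
If $N_f<1$ or $K>m$ the estimate is zero. Write $A=P_D\rho P_D$, regarded as a $D\times D$ matrix.

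In the first stage, each of $2m$ copies is measured with the elements $D|\chi\ran\lan\chi|\,d\chi$ and $\id-P_D$, where $d\chi$ is the uniform distribution on unit vectors of $P_D\hil$. The outcome $\chi$ is recorded as the matrix $X=(D+1)|\chi\ran\lan\chi|-P_D$, and the remaining outcome as $X=0$. Let
\[
\sigma=\sum_{j=1}^Ds_j|\psi_j\ran\lan\psi_j|,\qquad s_1\ge\cdots\ge s_D,
\]
be the average of the first $m$ records, and call the other records $X_1,\ldots,X_m$.

Cut the list $1,\ldots,D$ into blocks at the places where $s_j-s_{j+1}>\delta$, and let $I_k$ be the block containing $k$. A block is \emph{discarded} if it contains a $j$ with $s_j\le\delta$. Each $k>D$ forms a discarded block by itself. Suppose $I_k$ is not discarded. For complex matrices $B$ near $\sigma$, let $\Pi_k(B)$ be the Riesz projector for the eigenvalues of $B$ that lie near $\{s_j:j\in I_k\}$, and define
\[
F_k(B)=\frac{\tr[B(\Pi_k(B)-\Pi_k(\sigma))]}{|I_k|}.
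\]
The number $F_k(A)$ is the error made by measuring in the eigenbasis of $\sigma$ instead of that of $A$. It is estimated from the unused records. For any $F$ holomorphic near $\sigma$, let
\begin{equation}\label{eq:U}
U[F]=\sum_{j=0}^K\frac1{j!}\binom mj^{-1}\sum_{i_1<\cdots<i_j}F^{(j)}(\sigma)[X_{i_1}-\sigma,\ldots,X_{i_j}-\sigma].
\end{equation}
Let $b_k$ be the point of $[-1,1]$ closest to the real number $U[F_k]$.

In the second stage, the other $N_f$ copies are measured with the elements $|\psi_j\ran\lan\psi_j|$ and $\id-P_D$. If outcome $j$ occurs $N_j$ times, the estimate is
\begin{equation}\label{eq:estimator}
\hat p_k=b_k+\frac1{|I_k|}\sum_{j\in I_k}\frac{N_j}{N_f}.
\end{equation}
If $I_k$ is discarded, $\hat p_k=0$.

The \emph{complete strategy} also chooses the cutoff. It measures $\lceil N^{3/4}\rceil$ copies in the basis $\{|e_j\ran\}$ and finds the fraction $\hat\tau(D)$ of outcomes larger than $D$. The above procedure is then run on the remaining copies with the cutoff
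\[
\hat D=\min\{D\ge1:\hat\tau(D)\le\sqrt D/N\}.
\]
This is an LOCC strategy with three rounds. It uses no knowledge of the gaps, the rank or the numbers $E_j$. It will be shown to satisfy
\begin{equation}\label{eq:goal}
\lim_{N\to\infty}N\mse_{kl}=V_{kl}\qquad\text{for all }k,l
\end{equation}
at every state with $\sqrt D\,\tau(D)\to0$. All finite dimensional states have this property.

\section{The MSE in the corrected scheme}\label{sec:mse}

Fix the cutoff and define
\[
q_k=\frac{\tr[\rho\,\Pi_k(\sigma)]}{|I_k|},\qquad G_k=q_k+b_k-p_k,
\]
with $q_k=b_k=0$ for discarded blocks. Given the first stage, the $N_j$ are multinomial and $\hat p_k$ has bias $G_k$. Therefore
\begin{equation}\label{eq:condmse}
N\mse_{kl}=\frac N{N_f}\,\esp\left[\frac{q_k}{|I_k|}1[I_k=I_l]-q_kq_l\right]+N\,\esp[G_kG_l].
\end{equation}
The first term is close to $V_{kl}$ when $\sigma$ is close to $\rho$ and $m\ll N$. The main task is to show that $N\esp G_k^2$ is small.

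\section{Heuristic argument}\label{sec:heuristic}

Nothing in this section is used in the proofs. To see why a correction is needed, take $\rho=\frac12|u\ran\lan u|+\frac1{2d}P_d$ with $u$ uniformly distributed in $P_d\hil$. Without $b_1$, the conditional bias is $-\frac12(1-|\lan\psi_1|u\ran|^2)$. Copies of $\rho$ can be prepared from copies of $u$. Hence, whatever the first stage is, the mean of $1-|\lan\psi_1|u\ran|^2$ is at least $(d-1)/(N+d)$, the optimal value for pure states found by \cite{BM}. The uncorrected bias can thus be negligible compared with $N^{-1/2}$ only if $d=o(\sqrt N)$.

The leading part of this bias is a sum of about $D$ squared matrix elements $|\lan\psi_j|\rho|\psi_k\ran|^2$. From $m$ copies each element is known with variance of order $1/m$, so an unbiased estimate of the sum should have variance of order $D/m^2$. The relative cost of the first stage is then $m/N+ND/m^2$, whose minimum is of order $(D/N)^{1/3}$. When $D$ is nearly as large as $N$, no fixed number of orders of perturbation theory removes enough of the bias. This is why $K$ grows with $N$.

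The cutoff adds a bias of order $\tau(D)$. One therefore needs some $D\ll N$ with $\tau(D)\ll N^{-1/2}$, which is the condition $\sqrt D\,\tau(D)\to0$. Conversely, suppose that an eigenvector has a small weight spread over $n$ levels in an unknown direction. The same variance count suggests that LOCC cannot tell which eigenvector the weight belongs to if it is below $\sqrt n/N$. An energy bound permits a weight of order $1/E_n$. For $E_n=n^\alpha$ the two agree at the value $N^{-2\alpha/(2\alpha+1)}$, which exceeds $N^{-1/2}$ precisely when $\alpha<1/2$.

\section{Rigorous argument}\label{sec:rigorous}

\subsection{Some intermediate results}

Throughout, $\eta=\|\sigma-A\|$ and $\tau=\tau(D)$. Constants without a subscript may change from line to line. In the first three lemmas $m$, $K$ and $\delta$ are arbitrary and need not be given by (\ref{eq:params}).

The first lemma collects standard properties of the first stage, compare \cite{GKKT}. A short proof is included in appendix \ref{app:tomo}.

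\begin{lemma}\label{lem:tomo}
A record $X$ satisfies $\esp X=A$ and $\esp|\tr BX|^2\le4\|B\|_2^2$ for all complex $D\times D$ matrices $B$. There are universal constants $c_0,C_0>0$ such that
\[
\Pr[\eta\ge x]\le2\cdot81^D\exp(-c_0m\min\{x,x^2\})\qquad(x>0),
\]
and $\esp\eta^2\le C_0D/m$ if $m\ge D$.
\end{lemma}

The second lemma controls all orders of (\ref{eq:U}) at once, with constants that do not depend on $K$ or $D$. This is what allows $D/N$ to tend to zero arbitrarily slowly. It is proven in appendix \ref{app:U}.

\begin{lemma}\label{lem:U}
There are universal constants $c_1,C_1>0$ with the following property. Fix $\sigma$ and $0<R\le1$. Let $F$ be holomorphic with $|F|\le1$ on the set of complex matrices $\{B:\|B-\sigma\|<R\}$. If $\eta\le R/8$ and $(D+K)/m\le c_1R^2$, then, conditionally on $\sigma$,
\[
|\esp U[F]-F(A)|\le8^{-K},\qquad \var U[F]\le\frac{C_1}{R^2m}.
\]
If in addition $F'(\sigma)=0$, then
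\[
\var U[F]\le\frac{C_1}{R^4m}\left(\eta^2+\frac Dm\right).
\]
\end{lemma}

The perturbation theory needed to apply it is contained in the third lemma (appendix \ref{app:pert}).

\begin{lemma}\label{lem:pert}
Let $p_k$ be $\Delta$-isolated, $\delta\le\Delta/4$ and $\eta,\tau\le\delta/4$. If $p_k=0$, then $I_k$ is discarded. If $p_k>0$, then:
\begin{enumerate}
\item $I_k=\{j:p_j=p_k\}$, this block is not discarded, and $|q_k-p_k|\le2\eta+\tau$.
\item $\Pi_k$ and $F_k$ extend holomorphically to $\|B-\sigma\|<\Delta/8$, where $\|\Pi_k\|\le4$ and $|F_k|\le10$.
\item $F_k'(\sigma)=0$ and $|q_k+F_k(A)-p_k|\le\tau$.
\end{enumerate}
\end{lemma}

Let $\mathcal S_k(\Delta)$ be the set of states for which $p_k$ is positive, simple and $\Delta$-isolated. If the tail is heavy, the best rate requires information about far more than $N$ levels, where $\sigma$ is useless. A second strategy, constructed in appendix \ref{app:heavy}, provides it.

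\begin{lemma}\label{lem:heavy}
There are $c,C>0$, depending only on $\Delta$, such that for all $k$ and all $n\ge N$ some LOCC strategy satisfies, for every $\rho\in\mathcal S_k(\Delta)$,
\[
\mse_{kk}\le C\left(\frac n{N^2}+\tau(n)^2+\tau(\lceil cN\rceil)^4\right).
\]
\end{lemma}

All the converses come from the last lemma, proven in appendix \ref{app:lower}. Roughly, it says that for PPT measurements $n$ available levels add $n/(8N^2)$ to the QCRB, even in a very small neighbourhood of a given state.

\begin{lemma}\label{lem:lower}
Fix $r\ge2$, numbers $\lambda_1>\cdots>\lambda_r>0$ with sum one, and $k\le r$. There are $c,C>0$, depending only on these data, with the following property. Let $u_1,\ldots,u_r\in P_n\hil$ be orthonormal, let $0<w\le c$, and put
\[
v=\frac{\lambda_k(1-\lambda_k)}N+\frac n{8N^2},\qquad \beta=\frac n{8N^2v}\in(0,1).
\]
Let $\mathcal U$ be the set of states $\sum_{a=1}^r\lambda_a'|\phi_a\ran\lan\phi_a|$, where the $\phi_a\in P_n\hil$ are unit vectors, not necessarily orthogonal, and
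\[
|\lambda_a'-\lambda_a|\le w,\qquad\|\phi_a-u_a\|^2\le C\beta w .
\]
Then every PPT measurement on $N$ copies and every estimator satisfy
\begin{equation}\label{eq:lower}
\sup_{\rho\in\mathcal U}\sqrt{\mse_{kk}}\ \ge\ \left(\frac{1+Cw}v+\frac{\pi^2}{w^2}\right)^{-1/2}-C\sqrt{\frac wn}.
\end{equation}
\end{lemma}

\subsection{Proof of the main result}

The first step is a bound for finite $N$.

\begin{proposition}\label{prop:finite}
There are $c,C>0$, depending only on $\Delta$, such that the following holds. If $p_k$ and $p_l$ are $\Delta$-isolated, $D\le cN$ and $\tau(D)\le N^{-1/2}$, then the strategy with cutoff $D$ satisfies
\[
|N\mse_{kl}-V_{kl}|\le C\left[(D/N)^{1/3}+N\tau(D)^2\right].
\]
\end{proposition}

\begin{proof}
We have $1/N\le\epsilon\le c$, $\delta\ge N^{-1/4}$ and $(D+K)/m\le\epsilon^{2/3}+KN^{-2/3}$. Put $R=\Delta/8$. For $c$ small enough it follows that
\[
\delta\le R/2,\qquad\tau\le\delta/4,\qquad(D+K)/m\le c_1R^2,\qquad 1\le N/N_f\le1+C\epsilon^{1/3}.
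\]
Moreover $m\delta^2\ge D\epsilon^{-1/6}\ge N^{1/6}$. After decreasing $c$ again, lemma \ref{lem:tomo} gives
\[
\Pr[\eta>\delta/4]\le2\exp(-c_0N^{1/6}/32)\le CN^{-2}.
\]

Suppose that $\eta\le\delta/4$, so that lemma \ref{lem:pert} applies. If $p_k=0$ then $G_k=0$. If $p_k>0$ then, since $p_k-q_k\in[-1,1]$,
\[
|G_k|\le|U[F_k]-(p_k-q_k)|\le|U[F_k]-F_k(A)|+\tau .
\]
Lemma \ref{lem:U} for $F_k/10$ yields
\[
\esp[G_k^2\,|\,\sigma]\le C\left(\frac{\eta^2+D/m}m+N^{-2}+\tau^2\right).
\]
On the complementary event use $|G_k|\le2$. As $\esp\eta^2\le C_0D/m$ and $ND/m^2\le\epsilon^{1/3}$, we obtain $N\esp G_k^2\le C(\epsilon^{1/3}+N\tau^2)$. The same holds for $l$, and the Cauchy-Schwarz inequality bounds the second term of (\ref{eq:condmse}).

When $\eta\le\delta/4$, the bracket in the first term of (\ref{eq:condmse}) differs from $V_{kl}$ by at most $3(2\eta+\tau)$, by lemma \ref{lem:pert}. It always lies in $[-1,1]$. Since $\esp\eta\le C\epsilon^{1/3}$ and $\tau\le N^{-1/2}\le\epsilon^{1/3}$, the first term is within $C\epsilon^{1/3}$ of $V_{kl}$.
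\end{proof}

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item The complete strategy satisfies (\ref{eq:goal}) at every state with $\sqrt D\,\tau(D)\to0$. If $\liminf_jE_j/\sqrt j>0$, this includes every state of finite energy.
\item If $\liminf_jE_j/\sqrt j=0$, then for every sequence of PPT measurements and estimators there is a state of finite energy and rank two, with $p_1>p_2$, at which
\[
\limsup_{N\to\infty}N\mse_{11}=\infty .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Choose $\Delta$ so that $p_k$ and $p_l$ are $\Delta$-isolated. Fix a small $\gamma>0$, and put $D_\gamma=\lceil\gamma N\rceil$ and $x=\sqrt{\gamma/N}$. For large $N$,
\[
x\le\sqrt{D_\gamma}/N\le2x,\qquad\tau(D_\gamma)\le x/2 .
\]
Let $D'$ be the largest $D\ge1$ with $\tau(D)>4x$, if there is one. By the multiplicative Chernoff bounds, each of the events $\hat\tau(D_\gamma)>x$ and $\hat\tau(D')\le2x$ has probability at most $\exp(-N^{3/4}x/6)=\exp(-\sqrt\gamma N^{1/4}/6)$. The estimator is bounded, so these events contribute $o(1)$ to $N\mse_{kl}$.

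Outside them, $\hat D\le D_\gamma$ and hence $\hat\tau(\hat D)\le2x$. Since $\hat\tau$ is nonincreasing, $\hat D>D'$ whenever $D'$ exists. In either case $\tau(\hat D)\le4x$. For $\gamma$ small, proposition \ref{prop:finite} applies conditionally on $\hat D$ to the remaining $N-o(N)$ copies. It gives
\[
\limsup_{N\to\infty}|N\mse_{kl}-V_{kl}|\le C(\gamma^{1/3}+\gamma).
\]
The strategy does not depend on $\gamma$, so (\ref{eq:goal}) follows on letting $\gamma\to0$.

If $\liminf E_j/\sqrt j>0$ and $\en(\rho)<\infty$, the series $\sum_j\sqrt j\,\lan e_j|\rho|e_j\ran$ converges. Its remainder after $D$ terms is at least $\sqrt D\,\tau(D)$, which therefore tends to zero.

(2) We may assume $\hat p_1\in[0,1]$, because truncation decreases the error. Then $\mse_{11}$ is, for each $N$, continuous in $\rho$ for the trace norm. Put $\|y\|_E^2=\sum_j(1+E_j)|\lan e_j|y\ran|^2$. Let $\mathcal Y$ be the set of pairs $(y_1,y_2)$ with $\|y_a\|_E<\infty$ and $\|y_1\|^2+\|y_2\|^2=1$. It is a complete metric space for the norm $(\|y_1\|_E^2+\|y_2\|_E^2)^{1/2}$. Each pair determines, continuously, a state $\rho=|y_1\ran\lan y_1|+|y_2\ran\lan y_2|$ of finite energy. The pairs for which $p_1>p_2>0$ form a dense open set $\mathcal Y_0$. For $L=1,2,\ldots$ the sets
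\[
\mathcal F_L=\{(y_1,y_2)\in\mathcal Y:\ N\mse_{11}\le L\text{ for all }N\}
\]
are closed. By Baire's theorem it is enough to show that they have empty interior.

Otherwise some $\mathcal F_L$ contains a ball whose centre lies in $\mathcal Y_0$ and has finitely many nonzero coordinates. Mixing $y_1$ and $y_2$ by a $2\times2$ unitary is an isometry of $\mathcal Y$ that preserves $\rho$. So the centre may be taken to be $(\sqrt{\lambda_1}u_1,\sqrt{\lambda_2}u_2)$ with $u_1,u_2$ orthonormal and $\lambda_1>\lambda_2>0$.

Fix $\gamma>16L$ and let $n\to\infty$ along a sequence with $E_n/\sqrt n\to0$. Apply lemma \ref{lem:lower} with $N=\lceil n/\gamma\rceil$ and $w=\pi\sqrt v$. Here $v$ is of order $1/n$ and $w$ of order $n^{-1/2}$. Uniformly on $\mathcal U$,
\[
\big\|\sqrt{\lambda_a'}\phi_a-\sqrt{\lambda_a}u_a\big\|_E\le\sqrt{C(1+E_n)w}+\big|\sqrt{\lambda_a'}-\sqrt{\lambda_a}\big|\,\|u_a\|_E\to0 .
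\]
Thus all states of $\mathcal U$ eventually come from pairs in $\mathcal F_L$. But $w/n=o(v)$, so (\ref{eq:lower}) gives
\[
\sup_{\mathcal U}N\mse_{11}\ge(1/2-o(1))Nv\ge\gamma/16-o(1).
\]
This exceeds $L$ for large $n$, a contradiction.
\end{proof}

\subsection{Uniform optimality and minimax rates}

Fix $k\ge1$, a gap $0<\Delta<2/[(k+1)(k+2)]$ and an energy bound $\bar E>E_{k+1}$. These restrictions only serve to make the following classes large enough:
\[
\mathcal D_d=\{\rho\in\mathcal S_k(\Delta):\tau(d)=0\},\qquad
\mathcal B=\{\rho\in\mathcal S_k(\Delta):\en(\rho)\le\bar E\}.
\]
A sequence of strategies is said to \emph{attain the QCRB uniformly} on classes $\mathcal C_N$ if the excess
\[
\sup_{\rho\in\mathcal C_N}\,[N\mse_{kk}-p_k(1-p_k)]
\]
has upper limit at most zero.

\begin{theorem}\label{thm:uniform}
The following statements hold both for LOCC and for PPT strategies.
\begin{enumerate}
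\item Let $d(N)\ge k+1$. The QCRB can be attained uniformly on $\mathcal D_{d(N)}$ if and only if $d(N)/N\to0$. If $d(N)/N\to\gamma\in(0,\infty)$, the lower limit of the excess is at least $\gamma/8$.
\item The QCRB can be attained uniformly on $\mathcal B$ if and only if $E_j/\sqrt j\to\infty$.
\item If $E_j\asymp j^\alpha$ as $j\to\infty$, with $0<\alpha\le1/2$, then
\[
\inf_{\mathrm{strategies}}\ \sup_{\rho\in\mathcal B}\mse_{kk}\asymp N^{-4\alpha/(2\alpha+1)} .
\]
\end{enumerate}
The lower bounds remain valid if the rank is known to be $k+1$.
\end{theorem}

\begin{proof}
We begin with the LOCC upper bounds. For (1) use proposition \ref{prop:finite} with $D=d(N)$. For (2), the cutoff $D=\lceil\gamma N\rceil$ gives $N\tau(D)^2\le N\bar E^2/E_D^2\to0$ for each fixed $\gamma>0$. This remains true if $\gamma\to0$ slowly enough, and the same proposition applies. For (3) use lemma \ref{lem:heavy} with $n=\lceil N^{2/(2\alpha+1)}\rceil$. Since $\tau(j)\le Cj^{-\alpha}$ on $\mathcal B$, its first two terms are $O(N^{-4\alpha/(2\alpha+1)})$ and the third is $O(N^{-4\alpha})$.

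For the PPT lower bounds apply lemma \ref{lem:lower} with
\[
r=k+1,\qquad u_a=e_a,\qquad\lambda_a=\frac{2(k+2-a)}{(k+1)(k+2)},
\]
and write $V_0=\lambda_k(1-\lambda_k)$. In each case below $w\to0$. Hence $\mathcal U$ shrinks in trace norm to $\sum_a\lambda_a|e_a\ran\lan e_a|$, it eventually consists of states of rank $k+1$ in $\mathcal S_k(\Delta)$, and $p_k(1-p_k)\to V_0$ uniformly on it. The triangle inequality gives
\[
\en(|\phi_a\ran\lan\phi_a|)^{1/2}\le E_{k+1}^{1/2}+(CE_n\beta w)^{1/2}.
\]
So there is a constant $c_2>0$ such that the energy bound holds on $\mathcal U$ whenever
\begin{equation}\label{eq:budget}
E_n\beta w\le c_2 .
\end{equation}

(1) If $d(N)/N\not\to0$, choose, along a subsequence, $n\le d(N)$ with $n/N\to\gamma\in(0,\infty)$. If $d(N)/N\to\gamma$, take $n=d(N)$. With $w=N^{-1/4}$, (\ref{eq:lower}) gives $\sup_{\mathcal U}N\mse_{kk}\ge V_0+\gamma/8-o(1)$.

(2) Suppose $E_n\le\kappa\sqrt n$ for infinitely many $n$. For these $n$ and a fixed $\gamma>0$, take $N=\lceil n/\gamma\rceil$ and $w=1/(\gamma\sqrt N)$. Then $\beta\le\gamma/(8V_0)$ and $E_n\beta w\le\kappa\sqrt\gamma/(8V_0)$, so (\ref{eq:budget}) holds for small $\gamma$. Now (\ref{eq:lower}) gives
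\[
\sup_{\mathcal U}N\mse_{kk}\ge\left(\frac1{V_0+\gamma/8}+\pi^2\gamma^2\right)^{-1}-o(1).
\]
The constant on the right is $V_0+\gamma/8+O(\gamma^2)$, which exceeds $V_0$ for small $\gamma$.

(3) Take $n=\lceil N^{2/(2\alpha+1)}\rceil\ge N$, so that $v\asymp n/N^2\asymp N^{-4\alpha/(2\alpha+1)}$. The product $E_n\sqrt v$ is bounded. Thus $w=c_3\sqrt v$ satisfies (\ref{eq:budget}) for a small constant $c_3>0$. Since $w/n=o(v)$, the right side of (\ref{eq:lower}) is at least a constant times $\sqrt v$ for large $N$.
\end{proof}

\section{Estimation for bosonic modes}\label{sec:modes}

Let $\{|e_j\ran\}$ be the Fock basis of $\nu$ modes, ordered by the total photon number $E_j$. There are $\binom{E+\nu}\nu$ basis vectors with at most $E$ photons, so $E_j\asymp j^{1/\nu}$. Theorems \ref{thm:main} and \ref{thm:uniform} give the following picture for LOCC.
\begin{center}
\begin{tabular}{lccc}
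\hline
 & $\nu=1$ & $\nu=2$ & $\nu\ge3$\\
\hline
QCRB attained at all states of finite energy & yes & yes & no\\
QCRB attained uniformly on $\mathcal B$ & yes & no & no\\
Order of the minimax MSE on $\mathcal B$ & $N^{-1}$ & $N^{-1}$ & $N^{-4/(\nu+2)}$\\
\hline
\end{tabular}
\end{center}
Replacing $E_j$ by a power shows more generally that finiteness of the moment of order $\kappa$ of the photon number makes (\ref{eq:goal}) attainable if and only if $\kappa\ge\nu/2$.

The negative entries are due to the restriction to LOCC. The measurement of \cite{KW} is defined by the action of permutations on $\hil^{\otimes N}$, and its outcome distribution depends only on the nonzero eigenvalues. On the states of rank $r$ used in the lower bounds it therefore behaves exactly as in dimension $r$, where it attains the QCRB, see \cite[section 5.3]{Lahiry}.

As observed by \cite{Ballester}, the squared Schmidt coefficients of a bipartite pure state have the same QCRB as the eigenvalues of its reduced state. By theorem \ref{thm:main}, each of them can be estimated at this bound from single-copy measurements on one party, provided that this party consists of at most two modes with finite mean photon number. The other party is arbitrary.

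\section{Conclusions}

Measuring in an estimated eigenbasis remains asymptotically optimal far beyond fixed dimension, once its bias is estimated from the first stage and removed. It works for $d=o(N)$, and for all states of finite energy when the energy levels grow at least as fast as $\sqrt j$. Neither condition can be weakened for any LOCC or PPT strategy. Beyond them collective measurements are strictly better, and for three or more bosonic modes they improve the power of $N$, already for states of rank two.

The results concern any fixed finite set of eigenvalues, and the constants in the upper bounds depend on their gaps. For $d=\gamma N$ with $\gamma$ small, the optimal excess over the QCRB has been placed between $\gamma/8$ and $C\gamma^{1/3}$. Its exact value is not determined here.

\appendix

\section{Proof of lemma \ref{lem:tomo}}\label{app:tomo}

Recall that $\int|\chi\ran\lan\chi|^{\otimes j}d\chi$ is the sum of all permutations of $j$ factors, divided by $D(D+1)\cdots(D+j-1)$. The case $j=2$ gives $\esp X=A$.

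Write a Hermitian $B$ as $B_0+bP_D$ with $\tr B_0=0$. The case $j=3$ gives
\[
\esp(\tr B_0X)^2=\frac{D+1}{D+2}\left(\tr A\,\tr B_0^2+2\tr AB_0^2\right)\le3\|B_0\|_2^2 .
\]
Since $\tr X\in\{0,1\}$, it follows that $\esp(\tr BX)^2\le(\sqrt3\|B_0\|_2+|b|)^2\le4\|B\|_2^2$. For complex $B$, add the bounds for its Hermitian and anti-Hermitian parts.

For a unit vector $\varphi\in P_D\hil$ let $\xi=(D+1)|\lan\varphi|\chi\ran|^2$, with $\xi=0$ for the remaining outcome. Diagonalizing $A$ and using H\"older's inequality,
\[
\esp\xi^j\le D(D+1)^j\int|\lan\varphi|\chi\ran|^{2j+2}d\chi\le(j+1)!\,.
\]
So $\lan\varphi|X|\varphi\ran$ is subexponential with a universal constant. Bernstein's inequality gives
\[
\Pr[|\lan\varphi|(\sigma-A)|\varphi\ran|\ge x/2]\le2\exp(-c_0m\min\{x,x^2\}).
\]
The unit sphere has a $1/4$-net of at most $9^{2D}$ points, and $\eta$ is at most twice the maximum of $|\lan\varphi|(\sigma-A)|\varphi\ran|$ on it. For these facts see \cite[sections 2.8, 4.2 and 4.4]{Vershynin}. A union bound proves the tail estimate, and integrating it proves the bound on $\esp\eta^2$. \hfill$\Box$

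\section{Proof of lemma \ref{lem:U}}\label{app:U}

Write $F(\sigma+W)=\sum_jf_j(W)$ with $f_j$ homogeneous of degree $j$. Cauchy's estimate gives $|f_j(W)|\le(\|W\|/R)^j$ for all $W$. Apply Cauchy's estimate again to $\zeta\mapsto f_j(W+\zeta B)$ on the circle $|\zeta|=\|W\|$, where $\|B\|\le\|B\|_2=1$. This gives, for the gradient with respect to the matrix entries,
\begin{equation}\label{eq:grad}
\|\nabla f_j(W)\|_2\le\frac2R\left(\frac{2\|W\|}R\right)^{j-1}\qquad(j\ge1).
\end{equation}
Let $f(B)=\sum_{j\le K}f_j(B-\sigma)$. By independence $\esp U[F]=f(A)$, and $|F(A)-f(A)|\le\sum_{j>K}8^{-j}\le8^{-K}$.

The statistic $U[F]$ is symmetric in $X_1,\ldots,X_m$, is affine in each of them, and equals $f(B)$ when they all equal $B$. By polarization, applied degree by degree, these properties determine it. Hence the centre in (\ref{eq:U}) can be moved from $\sigma$ to $A$:
\[
U[F]=\sum_{j=0}^K\frac1{j!}\binom mj^{-1}\sum_{i_1<\cdots<i_j}f^{(j)}(A)[X_{i_1}-A,\ldots,X_{i_j}-A].
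\]
Terms with different index sets are now uncorrelated. Let $\|f^{(j)}(A)\|_2^2$ be the sum of the squared moduli of all ordered partial derivatives of order $j$. By lemma \ref{lem:tomo} the covariance operator of $X$ has norm at most $4$, so its $j$th tensor power has norm at most $4^j$. We may assume $c_1\le1/2$, so that $K\le m/2$. With $t=8/m$,
\begin{equation}\label{eq:hoeff}
\var U[F]\le\sum_{j=1}^K\frac{4^j\|f^{(j)}(A)\|_2^2}{j!\,m(m-1)\cdots(m-j+1)}\le\sum_{j=1}^K\frac{t^j}{j!}\|f^{(j)}(A)\|_2^2 .
\end{equation}

The terms of this sum are not bounded separately. Instead, let $Z$ be a $D\times D$ matrix of independent circular complex Gaussians of variance $t$. Distinct monomials in the entries of $Z$ are orthogonal, and $\esp|Z_{11}|^{2j}=j!\,t^j$. Thus every polynomial $g$ in the entries satisfies the identity of \cite{Bargmann},
\[
\esp|g(A+Z)|^2=\sum_{j\ge0}\frac{t^j}{j!}\|g^{(j)}(A)\|_2^2 .
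\]
Summing this over the first partial derivatives $g$ of $f$ and comparing with (\ref{eq:hoeff}) gives
\begin{equation}\label{eq:gauss}
\var U[F]\le t\,\esp\|\nabla f(A+Z)\|_2^2 .
\end{equation}

The Gaussian norm bound $\Pr[\|Z\|\ge C\sqrt t(\sqrt D+x)]\le4e^{-x^2}$ follows from \cite[theorem 4.4.5]{Vershynin} applied to the real and imaginary parts. For $W=A-\sigma+Z$ it implies
\[
(\esp\|W\|^{2j})^{1/(2j)}\le\omega_j:=\eta+C\sqrt{(D+j)/m}.
\]
We have $\omega_j\le\sqrt j\,\omega_1$, and $\omega_j\le R/4$ for $j\le K$ if $c_1$ is small. By (\ref{eq:grad}) and Minkowski's inequality,
\[
\left(\esp\|\nabla f(A+Z)\|_2^2\right)^{1/2}\le\|\nabla f_1\|_2+\frac2R\sum_{j=1}^{K-1}\left(\frac{2\omega_j}R\right)^j
\le\|\nabla f_1\|_2+\frac{4\omega_1}{R^2}\sum_{j\ge1}\sqrt j\,2^{1-j}.
\]
The first term is at most $2/R$, and vanishes if $F'(\sigma)=0$. Both variance bounds now follow from (\ref{eq:gauss}). \hfill$\Box$

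\section{Proof of lemma \ref{lem:pert}}\label{app:pert}

Let $a_1\ge\cdots\ge a_D$ be the eigenvalues of $A$, and put $a_j=0$ for $j>D$. The minimax principle gives $a_j\le p_j$, and $\sum_j(p_j-a_j)=\tau$. Together with Weyl's inequality this shows
\begin{equation}\label{eq:weyl}
|a_j-p_j|\le\tau\quad\text{for all }j,\qquad|s_j-p_j|\le\eta+\tau\le\delta/2\quad\text{for }j\le D .
\end{equation}
If $p_k=0$, then either $k>D$ or $s_k\le\delta/2$, and $I_k$ is discarded. Assume now that $p_k>0$, so that $p_k\ge\Delta$.

(1) All $j$ with $p_j=p_k$ satisfy $j\le D$, since $p_k>\tau$. The corresponding $s_j$ are within $\delta$ of each other, exceed $\delta$, and are at distance at least $\Delta-\delta>\delta$ from all the other $s_j$. This identifies $I_k$ and shows that it is kept. The number $q_k=\tr[A\Pi_k(\sigma)]/d_k$ is within $\eta$ of the mean of these $s_j$, which is within $\eta+\tau$ of $p_k$.

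(2) The circle $|\zeta-p_k|=\Delta/2$ encloses exactly the $s_j$ with $j\in I_k$ and is at distance at least $\Delta/4$ from the spectrum of $\sigma$. On it, $\|(\zeta-B)^{-1}\|\le8/\Delta$ for $\|B-\sigma\|<\Delta/8$. Hence
\[
\Pi_k(B)=\frac1{2\pi i}\oint(\zeta-B)^{-1}d\zeta
\]
is holomorphic in this ball, with rank $d_k$ and norm at most $4$. As $\|B\|\le2$ there, $|F_k|\le2(4+1)=10$.

(3) Let $\dot\Pi$ be a directional derivative of $\Pi_k$ at $\sigma$. Differentiating $\Pi_k^2=\Pi_k$ shows that $\dot\Pi$ is block off-diagonal with respect to $\Pi_k(\sigma)$. Since $\sigma$ is block diagonal, the derivative $\tr[\sigma\dot\Pi]/d_k$ of $F_k$ vanishes. Finally, $A$ lies in the ball, and $q_k+F_k(A)=\tr[A\Pi_k(A)]/d_k$ is the mean of the $a_j$ with $j\in I_k$. By (\ref{eq:weyl}) it is within $\tau$ of $p_k$. \hfill$\Box$

\section{Proof of lemma \ref{lem:heavy}}\label{app:heavy}

All constants in this appendix depend only on $\Delta$. Take $D=\lceil cN\rceil$, $m=\lfloor N/5\rfloor$, $K=\lceil\log_2N\rceil$ and $\delta=\Delta/4$. The final estimate will be truncated to $[0,1]$. We may therefore assume that $N$ is large and $\tau=\tau(D)$ is small, the claim being trivial otherwise. Put $Q=P_n-P_D$ and $n'=n-D$.

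\emph{Expansion of the eigenvalue.} Write
\[
\rho=\begin{pmatrix}A&J\\J^*&T\end{pmatrix}
\]
with respect to $P_D$. Then $\|T\|\le\tau$ and $\|J\|^2\le\|\rho^{1/2}(\id-P_D)\|^2\le\tau$. By (\ref{eq:weyl}), $a_k$ is within $\tau$ of $p_k$, and at distance at least $\Delta/2$ from zero and from the other eigenvalues of $A$. Let $u$ be a corresponding unit eigenvector of $A$. Taking the Schur complement shows that $p_k$ is an eigenvalue of $A+W$, where
\[
W=J(p_k-T)^{-1}J^*,\qquad\|W\|\le C\tau,\qquad\|W-JJ^*/a_k\|\le C\tau^2 .
\]
For small $\tau$, only one eigenvalue of $A+W$ is within $\Delta/4$ of $a_k$. By first order perturbation theory it equals $a_k+\lan u|W|u\ran+O(\tau^2)$. Since $J^*u=(\id-P_D)\rho u$ and $\|(\id-P_n)\rho u\|^2\le\tau(n)$, we get
\begin{equation}\label{eq:schur}
p_k=a_k+\|Q\rho u\|^2/a_k+O(\tau(D)^2+\tau(n)).
\end{equation}

\emph{Estimation of $a_k$ and $u/\sqrt{a_k}$.} Five batches of $m$ copies are used. The first gives $\sigma$ as in section \ref{sec:strategy}. If $I_k$ is discarded or differs from $\{k\}$, the estimate is zero. Otherwise define, near $\sigma$,
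\[
\Lambda(B)=\tr[B\Pi_k(B)],\qquad\ell(B)=\lan\psi_k|B\Pi_k(B)|\psi_k\ran,\qquad y(B)=\Pi_k(B)\psi_k/\sqrt{\ell(B)} .
\]
Put $R=\Delta^2/512$. For $c$ small, lemma \ref{lem:tomo} gives $\Pr[\eta>R/8]\le C/N\le Cn/N^2$, and also $(D+K)/m\le c_1R^2$. From now on we condition on a $\sigma$ with $\eta\le R/8$, so that lemma \ref{lem:pert} applies.

On the ball of radius $\Delta/8$ we have $|\Lambda|,|\ell|\le8$, and $\ell(\sigma)=s_k\ge\Delta/2$. By the Schwarz lemma, $|\ell-s_k|\le\Delta/4$ on the ball of radius $R$. So $y$ is holomorphic there with $\|y\|\le C$. Moreover $\Lambda(A)=a_k$, and $y(A)=u/\sqrt{a_k}$ for a suitable phase of $u$.

The second and third batches are measured like the first. Formula (\ref{eq:U}) produces from them two independent copies $\hat y_1,\hat y_2$ of $U[y]$. The second batch also gives $\hat a=U[\Lambda]$. Apply lemma \ref{lem:U}, after rescaling, to $\Lambda$ and to $\lan\varphi|y\ran$ for every unit vector $\varphi$. This gives
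\[
\esp(\hat a-a_k)^2\le\frac CN,\qquad\|\esp\hat y_i-y(A)\|\le\frac CN,\qquad\operatorname{Cov}\hat y_i\le\frac CmP_D .
\]
In particular $\esp\|\hat y_i\|^2\le C(1+D/m)\le C$.

\emph{Estimation of the tail term.} For a unit vector $\varphi\in P_D\hil$ consider the elements
\[
|\varphi+\sqrt{n'}\chi\ran\lan\varphi+\sqrt{n'}\chi|\,d\chi,
\]
with $\chi$ uniform on the unit sphere of $Q\hil$. They integrate to the projector $|\varphi\ran\lan\varphi|+Q$, and its complement completes them to a measurement. Record $\zeta=\sqrt{n'}\chi$, or $\zeta=0$ for the complement. The first two moments of $|\chi\ran\lan\chi|$ give
\[
\esp\zeta=Q\rho\varphi,\qquad
\esp|\zeta\ran\lan\zeta|=\lan\varphi|\rho|\varphi\ran Q+\frac{n'}{n'+1}\big(\tr[Q\rho]\,Q+Q\rho Q\big)\le2Q .
\]
For $i=1,2$, measure batch $3+i$ in this way with $\varphi=\hat y_i/\|\hat y_i\|$. Let $z_i$ be $\|\hat y_i\|$ times the average record, with $z_i=0$ if $\hat y_i=0$. The vectors $z_1,z_2$ are independent. They have the same mean $\mu=Q\rho\,\esp\hat y_1$ and the same covariance
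\[
\Sigma\le\frac2m\,\esp\|\hat y_1\|^2\,Q+Q\rho\,(\operatorname{Cov}\hat y_1)\,\rho Q\le\frac CNQ .
\]
Therefore $\lan z_1|z_2\ran$ has mean $\|\mu\|^2=\|Q\rho u\|^2/a_k+O(1/N)$ and variance
\[
2\lan\mu|\Sigma|\mu\ran+\tr\Sigma^2\le C(1/N+n/N^2).
\]
By (\ref{eq:schur}) and $n\ge N$, the estimate $\hat a+\operatorname{Re}\lan z_1|z_2\ran$, truncated to $[0,1]$, has the stated MSE. \hfill$\Box$

\section{Proof of lemma \ref{lem:lower}}\label{app:lower}

We work on $P_n\hil$, whose identity is written $\id$. The weights $\lambda_a$ will depend on a parameter $t$, and the vectors $u_a$ will diffuse for times that also depend on $t$. The times are chosen so that the diffusion cancels a fraction $\beta$ of the change in each single copy. In exchange there appears a change in pairs of copies, which PPT measurements detect poorly.

\emph{Brownian motion.} For a unit vector $\phi$ write $\Phi=|\phi\ran\lan\phi|$, and let $f_1,\ldots,f_{n-1}$ be an orthonormal basis of $\phi^\perp$. For $x=\sum_jx_jf_j$, the projector onto $\phi+x$ is
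\[
\Phi(x)=\Phi+|x\ran\lan\phi|+|\phi\ran\lan x|+|x\ran\lan x|-\|x\|^2\Phi+O(\|x\|^3).
\]
The operator $\mathcal Ag(\Phi)=\sum_j\partial_{x_j}\partial_{\bar x_j}g(\Phi(x))|_{x=0}$ is a positive multiple of the Laplace-Beltrami operator on projective space. It generates a Brownian motion, and $\mathcal A\Phi=\id-n\Phi$. If the motion starts at $u$, then at time $\theta$
\begin{equation}\label{eq:bmmean}
\esp\Phi=e^{-n\theta}|u\ran\lan u|+(1-e^{-n\theta})\id/n .
\end{equation}
For $z=1-\lan u|\Phi|u\ran$ one finds $\mathcal Az=n-1-nz$ and $\mathcal Az^2=2z\mathcal Az+2z(1-z)$. Hence $\esp z\le n\theta$ and
\[
\frac d{d\theta}\var z=-2n\var z+2\esp[z(1-z)]\le2n\theta .
\]
So $\var z\le n\theta^2$, and by Chebyshev's inequality
\begin{equation}\label{eq:bmtail}
\Pr[z>2n\theta_*]\le1/n\qquad\text{whenever }0\le\theta\le\theta_* .
\end{equation}

\emph{The family of states.} Let $h_k=1$ and $h_a=-\lambda_a/(1-\lambda_k)$ for $a\ne k$. For $|t|\le w$ put $\lambda_a(t)=\lambda_a+th_a$. If $c$ is small, these numbers stay ordered and bounded away from zero. They satisfy
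\begin{equation}\label{eq:h}
\sum_ah_a=0,\qquad\sum_ah_a^2\le2,\qquad\sum_a\frac{h_a^2}{\lambda_a(t)}=\frac1{\lambda_k(t)(1-\lambda_k(t))}.
\end{equation}
Let $\Phi_1,\ldots,\Phi_r$ be independent Brownian motions started at $u_1,\ldots,u_r$ and observed at the times
\[
\theta_a(t)=\frac\beta n\log\frac{\lambda_a(t)}{\min_{|t'|\le w}\lambda_a(t')}.
\]
These lie in $[0,\theta_*]$ with $\theta_*=C\beta w/n$, and $\dot\theta_a(t)\lambda_a(t)=\beta h_a/n$. The random state is $\rho=\sum_a\lambda_a(t)\Phi_a$.

The matrix $\esp\rho^{\otimes N}$ is smooth in $t$. If $\mathcal A_a$ denotes $\mathcal A$ acting on $\Phi_a$, its derivative is $\esp\,\Xi$, where
\[
\Xi=\Big(\partial_t+\sum_a\dot\theta_a\mathcal A_a\Big)\rho^{\otimes N}.
\]
To compute $\Xi$, let $\{|a\ran\}$ be the standard basis of $\mathbb C^r$, let $\{f_{aj}\}_j$ be an orthonormal basis of $\phi_a^\perp$, and define the $n\times r$ matrices
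\[
Y=\sum_a\sqrt{\lambda_a(t)}\,|\phi_a\ran\lan a|,\qquad
Z_0=\frac{1-\beta}2\sum_a\frac{h_a}{\sqrt{\lambda_a(t)}}|\phi_a\ran\lan a|,\qquad
Z_{aj}=|f_{aj}\ran\lan a| .
\]
They are mutually orthogonal for the Hilbert-Schmidt product. Also $\|Y\|_2=\|Z_{aj}\|_2=1$ and $\rho=YY^*$.

By the product rule, $\Xi$ has one term for each copy and one for each unordered pair of copies, with $\rho$ in all other factors. Since $\sum_ah_a=0$, the term for one copy is
\[
\sum_ah_a\Phi_a+\frac\beta n\sum_ah_a(\id-n\Phi_a)=(1-\beta)\sum_ah_a\Phi_a=Z_0Y^*+YZ_0^* .
\]
The derivative $\partial_{x_j}$ acting on $\Phi_a$ sends $\rho$ to $\sqrt{\lambda_a(t)}\,Z_{aj}Y^*$, and $\partial_{\bar x_j}$ sends it to the adjoint. So the term for a pair is
\[
\Gamma=\frac\beta n\sum_{a,j}h_a\left(Z_{aj}Y^*\otimes YZ_{aj}^*+YZ_{aj}^*\otimes Z_{aj}Y^*\right).
\]

\emph{Partial transposition.} Let $S$ be a uniformly random subset of the copies. Let $\Xi_S$ be obtained from $\Xi$ by doubling the terms of pairs with exactly one member in $S$ and deleting the terms of all other pairs. The average of $\Xi_S$ over $S$ is $\Xi$. With a bar for entrywise conjugation, the transpose of $\Gamma$ on its second factor is
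\[
\frac\beta n\sum_{a,j}h_a(Z_{aj}\otimes\bar Z_{aj})(Y\otimes\bar Y)^*+\text{adjoint}.
\]
Let $\mathbf Y$ be the tensor product with $Y$ in the places outside $S$ and $\bar Y$ in the places in $S$. Let $\mathbf Y[Z;i]$ and $\mathbf Y[Z;i,i']$ be the same product with $Y$ replaced by $Z$, and $\bar Y$ by $\bar Z$, in the places indicated. If $T_S$ denotes transposition of the copies in $S$, then
\begin{equation}\label{eq:pt}
(\rho^{\otimes N})^{T_S}=\mathbf Y\mathbf Y^*,\qquad\Xi_S^{T_S}=\mathbf Z\mathbf Y^*+\mathbf Y\mathbf Z^*,
\end{equation}
where
\[
\mathbf Z=\sum_i\mathbf Y[Z_0;i]+\frac{2\beta}n\sum_{i\notin S,\ i'\in S}\ \sum_{a,j}h_a\mathbf Y[Z_{aj};i,i'] .
\]
All summands of $\mathbf Z$ are mutually orthogonal. Using (\ref{eq:h}) and $|S|(N-|S|)\le N^2/4$,
\begin{equation}\label{eq:Znorm}
4\|\mathbf Z\|_2^2\le\frac{N(1-\beta)^2}{\lambda_k(t)(1-\lambda_k(t))}+\frac{8N^2\beta^2}n\le\frac{1+Cw}v .
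\end{equation}
The last step holds because, by the choice of $\beta$, the middle expression equals $1/v$ at $t=0$.

\emph{Fisher information.} The compressed measurement has a density $M_\xi$ with respect to its trace, a finite measure written $d\xi$. For almost every $\xi$ all the $M_\xi^{T_S}$ are positive, and each of them integrates to the identity. The outcome has density $g_t(\xi)=\esp\tr[M_\xi\rho^{\otimes N}]$. Let $\esp$ now include the average over $S$. By (\ref{eq:pt}) and the Cauchy-Schwarz inequality, which applies because $M_\xi^{T_S}\ge0$,
\[
\dot g_t(\xi)^2=\left(2\operatorname{Re}\esp\tr[M_\xi^{T_S}\mathbf Z\mathbf Y^*]\right)^2\le4\,g_t(\xi)\,\esp\tr[M_\xi^{T_S}\mathbf Z\mathbf Z^*].
\]
Integrating and using (\ref{eq:Znorm}), the Fisher information $I(t)=\int\dot g_t^2/g_t\,d\xi$ is at most $(1+Cw)/v$.

Give $t$ the prior density $w^{-1}\cos^2(\pi t/2w)$ on $[-w,w]$. It vanishes at the endpoints and has Fisher information $\pi^2/w^2$. The van Trees inequality, see \cite{GillLevit}, then states that every estimator $\hat t$ satisfies
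\begin{equation}\label{eq:vt}
\esp(\hat t-t)^2\ge\left(\esp I(t)+\frac{\pi^2}{w^2}\right)^{-1}\ge\left(\frac{1+Cw}v+\frac{\pi^2}{w^2}\right)^{-1}.
\end{equation}

\emph{Return to the eigenvalue.} The $r$ largest eigenvalues of $\rho$ are those of $Y^*Y$, whose diagonal entries are the $\lambda_a(t)$. By (\ref{eq:bmmean}), for $a\ne b$,
\[
\esp|\lan\phi_a|\phi_b\ran|^2=(1-e^{-n(\theta_a+\theta_b)})/n\le2\theta_* .
\]
Weyl's inequality therefore gives
\[
\esp(p_k-\lambda_k(t))^2\le\esp\sum_{a\ne b}\lambda_a(t)\lambda_b(t)|\lan\phi_a|\phi_b\ran|^2\le2\theta_* .
\]
The phase of $\phi_a$ can be chosen so that $\|\phi_a-u_a\|^2\le2(1-|\lan u_a|\phi_a\ran|^2)$. By (\ref{eq:bmtail}) this is at most $4n\theta_*$ for all $a$, except with probability at most $r/n$. With a suitable constant in the definition of $\mathcal U$, we get $\Pr[\rho\notin\mathcal U]\le r/n$.

Let $\hat t$ be the point of $[-w,w]$ closest to $\hat p_k-\lambda_k$. Then $|\hat t-t|\le\min\{2w,|\hat p_k-\lambda_k(t)|\}$, and Minkowski's inequality gives
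\[
\left(\esp(\hat t-t)^2\right)^{1/2}\le\sup_{\mathcal U}\sqrt{\mse_{kk}}+\sqrt{2\theta_*}+2w\sqrt{r/n}.
\]
The last two terms are at most $C\sqrt{w/n}$. Together with (\ref{eq:vt}) this proves (\ref{eq:lower}). \hfill$\Box$

\end{document}
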